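# Information bottleneck theory of high-dimensional regression beyond fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted model can memorize the noise in its training labels, and it can also memorize its training inputs. The existing information bottleneck theory of linear regression counts only the first kind of overfitting, because it treats the inputs as known. Here we remove this assumption. For any input distribution with bounded spectrum, we show that randomized ridge regression, together with a compressed description of the posterior covariance, is optimal up to a dimension-free error per parameter. The error vanishes with the price charged for input information, and the fixed-design solution is the case of zero price. For rotation invariant inputs we obtain the exact high dimensional frontier at every relevance level. Above a critical level, the least residual information is quadratic in the number of parameters, whereas fixed design gives linear growth. Finally, for Gaussian inputs with more samples than parameters, we evaluate the quadratic coefficient in closed form on an explicit range of relevance levels.

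## 1 Information bottleneck

Training data reflect both the process that generated them and the accidents of sampling. The information bottleneck (IB) method [1] measures how much of each a learner retains. Let $W$ be the generative model, $S$ the training data and $T$ the fitted model. An optimal algorithm solves

$$\min\nolimits_{Q_{T|S}}\ I(S;T\mid W)-(\gamma-1)I(T;W),\qquad \gamma>1, \tag{1}$$

which weighs the *residual information* $I(S;T\mid W)$ against the *relevant information* $I(T;W)$.

Ngampruetikorn and Schwab [2] solved this problem for linear regression, building on the Gaussian IB [3]. They found that any fraction $\mu<1$ of the available relevant information can be captured with $O(P)$ residual nats, where $P$ is the number of parameters. Their solution assumes a fixed design, so the inputs cost nothing to remember. However, the information that enters generalization bounds for independent samples includes the inputs [4, 5]. Once the inputs are random, $S$ and $W$ are no longer jointly Gaussian and the solution of Ref [3] does not apply.

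The same difficulty arises for relays on fading channels [6, 7]. For complex Gaussian designs, Xu, Yang, Caire and Shamai [7] bound the relevant information from above by revealing the design for free, and from below by explicit schemes, including a noisy posterior mean. These bounds do not match. Quadratic scales are also familiar from memory lower bounds for streaming regression [8–10], which concern different tasks and determine orders of magnitude.

Here we attach a price to the design and solve the resulting problem. Theorem 1 reduces it to the compression of one matrix and contains the frontier of Ref [2] as a special case. Theorem 2 evaluates the high dimensional limit. Theorem 3 gives the frontier of Eq (1) on the scale $P^2$, and Theorem 4 gives a closed form. All proofs are in the appendices.

### 1.1 Generative model

**Linear map**—The data $S=(X,Y)$ consist of inputs $X\in\mathbb R^{P\times N}$ and responses

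$$Y=\tfrac{\omega}{\sqrt P}X^{\mathsf T}W+\epsilon,\qquad W\sim N(0,I_P),\qquad \epsilon\sim N(0,\sigma^2I_N). \tag{2}$$

This is the model of Ref [2], with $W$ rescaled to unit variance.

**Random design**—We let $X$ be random and independent of $(W,\epsilon)$. Deterministic designs remain a special case. With $\Psi=XX^{\mathsf T}/N$ and $\lambda^*=P\sigma^2/(N\omega^2)$, Gaussian conditioning gives

$$W\mid S\sim N(M,C),\qquad M\mid X\sim N(0,I_P-C),\qquad C=(I_P+\Psi/\lambda^*)^{-1}. \tag{3}$$

Here $M=\frac{\sqrt P}{\omega}(XX^{\mathsf T}+N\lambda^*I_P)^{-1}XY$ is the rescaled ridge estimator. The available information is $I(S;W)=-\frac12\mathbb E\ln\det C$.

### 1.2 Price of the design

We let an algorithm return a *sketch* $V$, drawn from a channel $Q_{V|X}$, and a fit $T$, drawn from $Q_{T|S,V}$. Both may take values in any standard Borel space. For prices $0<a<1$ and $0\le b\le a$, define

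$$\mathcal L(a,b)=\sup_{V,T}\ \big\{I(T;W\mid V)-a\,I(S;T\mid V)-b\,I(X;V)\big\}. \tag{4}$$

Set $a=1/\gamma$. At $b=0$ the last term is absent, the sketch can be $X$ itself, and we have the problem of Ref [2]. At $b=a$ the chain rule merges $(V,T)$ into a single output, and the objective is that of Eq (1) multiplied by $-1/\gamma$. Thus Eq (4) connects the fixed-design problem to the unrestricted IB problem.

## 2 Information optimal algorithm

For $c>0$, let $f_0(c)=-\ln c$, and for $0<a<1$ let

$$f_a(c)=\begin{cases}(1-a)\ln\dfrac{1-a}{c}+a\ln\dfrac{a}{1-c},&c<1-a,\\[4pt] 0,&c\ge1-a.\end{cases} \tag{5}$$

These functions are convex and continuously differentiable, with $-1/c\le f_a'(c)\le0$. We compare Eq (4) with a problem in which the responses no longer appear,

$$\mathcal G(a,b)=\sup_V\ \big\{\tfrac12\mathbb E\operatorname{tr}f_a(\bar C)-b\,I(X;V)\big\},\qquad \bar C=\mathbb E[C\mid V]. \tag{6}$$

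Up to a constant and a sign, this is the Lagrangian of a rate-distortion problem for $C$ under a Bregman divergence [11].

**Theorem 1.** *Let $X$ have any distribution such that $C\succeq\theta I_P$ almost surely, for some $\theta>0$. There is a constant $K$, depending only on $\theta$, such that for all $N$, $P$, $0<a<1$ and $0\le b\le a$,*

$$\mathcal G(a,b)\le\mathcal L(a,b)\le\mathcal G(a,b)+Kb^{1/7}P. \tag{7}$$

*For each sketch, at least the value in braces in Eq (6) is attained by*

$$T=k(\bar C)^{1/2}M+g,\qquad k(c)=\frac{1-a-c}{a\,c\,(1-c)}\ \text{ for } c<1-a,\quad k(c)=0\ \text{ otherwise}, \tag{8}$$

*where $g\sim N(0,I_P)$ is independent noise.*

**Fixed design**—At $b=0$ the two sides of Eq (7) agree, and $V=X$ is optimal by Jensen's inequality. For deterministic $X$ we find $\mathcal L=\frac12\operatorname{tr}f_a(C)=(1-a)I(T;W)-aI(T;Y\mid W)$, where

$$I(T;W)=\frac12\sum_{\psi_i>\psi_c}\ln\frac{\psi_i+\lambda^*}{\psi_c+\lambda^*},\qquad I(T;Y\mid W)=\frac12\sum_{\psi_i>\psi_c}\ln\frac{\psi_i}{\psi_c}-I(T;W). \tag{9}$$

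Here $\psi_i$ are the eigenvalues of $\Psi$ and $\psi_c=\lambda^*/(\gamma-1)$. These are Eqs (8-9) of Ref [2].

**Non-Gaussian algorithms**—When $X$ is only partly known, the posterior is a mixture of Gaussians, and its entropy can be far smaller than its covariance suggests. Theorem 1 shows that optimal algorithms gain little from this when $b$ is small. The proof (Appendix A) refines the sketch until no inexpensive observation changes the conditional mean of $C$ by much, in the spirit of pinning lemmas [12, 13]. It then replaces $C$ with that mean along a Gaussian interpolation. The estimate along this path adapts an integration by parts due to Ledoux, Nourdin and Peccati [14].

## 3 High dimensional limit

We now let $N,P\to\infty$ with $N/P\to n\in(0,\infty)$ and with $\sigma,\omega$ fixed. A description of $C$ takes of order $P^2$ nats and yields of order $P$ relevant nats, so the natural price is $b=1/(\kappa P)$. At this price the error in Eq (7) is $o(P)$.

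Throughout this section we assume the following.

- The law of $\Psi$ is invariant under orthogonal conjugation, and $\mathbb E\operatorname{tr}\Psi=O(P)$.
- For some $\theta>0$, we have $C\succeq\theta I_P$ with probability tending to one.
- The spectral distribution of $C$ converges in probability to a law $\nu$ that is not a point mass.

Then $I(S;W)/P\to\iota\equiv-\frac12\int\ln c\,d\nu(c)$.

We use a theorem of Guionnet and Zeitouni [15], in the form given in Ref [16, Sec 2]. If symmetric matrices $A,B$ have uniformly bounded operator norms and limiting spectral distributions $\alpha,\alpha'$, then the following limit exists and depends only on $\alpha,\alpha'$:

$$\mathcal J(\alpha,\alpha')=\lim_{P\to\infty}\frac{\ln\Omega(A,B)}{P^2},\qquad \Omega(A,B)=\int dO\;e^{\frac P2\operatorname{tr}AO^{\mathsf T}BO}. \tag{10}$$

Here $dO$ is the Haar probability measure on the orthogonal group. For $0\le a<1$ and $\kappa>0$, define

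$$L(a,\kappa)=\sup_\pi\Big\{\frac12\int\big[f_a(x)-xf_a'(x)\big]\,d\pi(x)+\frac1\kappa\,\mathcal J(\hat\pi,\nu)\Big\}, \tag{11}$$

where $\pi$ ranges over probability measures with compact support in $(0,\infty)$, and $\hat\pi$ is the law of $\kappa f_a'(x)$ under $\pi$.

**Theorem 2.** *For $0<a<1$ and $\kappa>0$,*

$$\frac1P\mathcal L\Big(a,\frac1{\kappa P}\Big)\to L(a,\kappa),\qquad \frac1P\mathcal L\Big(\frac1{\kappa P},\frac1{\kappa P}\Big)\to L(0,\kappa). \tag{12}$$

*For $0\le a<1$, the supremum in Eq (11) is attained by a measure on $[\theta,1]$, and $L(a,\kappa)\to\frac12\int f_a\,d\nu$ as $\kappa\to\infty$.*

The high dimensional frontier of Ref [2] is therefore the edge $\kappa=\infty$ of this family. At finite $\kappa$, an asymptotically optimal sketch is a noisy copy of the eigenbasis of $\Psi$ (Appendix B).

### 3.1 Residual information

We return to Eq (1), in which every nat has the same price. The least residual information at relevance level $\mu$ is

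$$R_P(\mu)=\inf\{I(S;T\mid W):\ I(T;W)\ge\mu\,I(S;W)\}.$$

Let $\bar c=\int c\,d\nu$ and $\mu_c=-\ln\bar c/(2\iota)$. Jensen's inequality gives $0<\mu_c<1$.

**Theorem 3.** *For every $0<\mu<1$,*

$$\lim_{P\to\infty}\frac{R_P(\mu)}{P^2}=\rho(\mu)\equiv\sup_{\kappa>0}\ \kappa\,\big[\mu\iota-L(0,\kappa)\big]<\infty. \tag{13}$$

*Moreover $\rho(\mu)=0$ for $\mu\le\mu_c$, and $\rho(\mu)\ge\frac12\theta^2\iota\,(\mu-\mu_c)$ for $\mu>\mu_c$.*

The threshold has a simple meaning. A noisy ridge estimate with isotropic error bars approaches relevance $\mu_c$. The remaining relevant information lies in the orientation of the error bars, and recording that orientation takes of order $P^2$ nats about the inputs.

### 3.2 Isotropic covariates

Let $X$ have independent standard Gaussian entries, and put $s=\sigma^2/\omega^2$, so that $\lambda^*=s/n$ in the limit. The spectral distribution of $\Psi$ converges to the Marchenko-Pastur law $F_n$, of mean one and edges $(1\pm n^{-1/2})^2$, and the assumptions above hold [17]. For $\kappa>1$, define

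$$\delta_\kappa=1+(\kappa-1)\ln(1-1/\kappa),\qquad \chi_\kappa=\tfrac12\big[\kappa-\ln\kappa+(\kappa^2-1)\ln(1-1/\kappa)\big]. \tag{14}$$

As $\kappa$ increases, $\delta_\kappa$ decreases from one to zero.

**Theorem 4.** *Let $n>1$, and let $\mu\in(0,1)$ and $\kappa>1$ be related by $\delta_\kappa=(1-\mu)\int\ln(1+\psi/\lambda^*)\,dF_n(\psi)$. Then*

$$\rho(\mu)\ \ge\ \frac12\Big[\chi_n-\chi_\kappa+\int dF_n(\psi)\,\ln\frac{\psi}{\psi+\lambda^*}\Big]. \tag{15}$$

*Equality holds whenever*

$$\kappa>\kappa_1\equiv\inf_{n^{-1/2}<r<1}\ \max_\pm\ \frac{n(n+2+2s)-r^{-2}\mp2n^2r+s^2(1\mp r)^{-2}}{n-r^{-2}}. \tag{16}$$

Equation (15) is a matrix analog of the Shannon lower bound [18], with Voiculescu's free entropy [19] in place of differential entropy. Equality requires $\nu$ to be the limiting spectrum of a sample covariance with $\kappa P$ samples. We construct the corresponding population spectrum in Appendix C. Bercovici and Voiculescu [20] found related decompositions of the semicircle law.

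*Optimal algorithm*—Take $n=2$ and $s=1$. Then $\mu_c\approx0.891$, and the choice $r=0.8$ shows that $\kappa_1<67$. At $\kappa=67$, or $\mu\approx0.9924$, the fixed-design formula gives about $2.15P$ residual nats. With the inputs counted, the minimum is about $0.68P^2$.

*Gibbs regression*—Under fixed design, the efficiency of the Gibbs posterior tends to one as $\mu\to1$ [2]. In the units of Ref [2], this algorithm draws $T$ from a Gaussian centered on the ridge estimate $T^*_\lambda$, with covariance $(\Psi+\lambda I_P)^{-1}/(2\beta)$. Since $\lambda\|T^*_\lambda\|^2\le\|Y\|^2/N$, the maximum entropy bound on $h(T)$ and Jensen's inequality for $h(T\mid S)$ give

$$I(S;T)\le\frac P2\ln\Big[\Big(1+\frac1\lambda\Big)\Big(1+\frac{2\beta(\omega^2+\sigma^2)}{P}\Big)\Big].$$

For fixed $\lambda>0$ and $\beta\le e^{o(P)}$ this is $o(P^2)$. By Theorem 3, the relevance level is then at most $\mu_c+o(1)$.

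*Double descent*—Ref [2] observed numerically that residual information is nonmonotonic in sample size. With random inputs, nonmonotonicity holds on the scale $P^2$.

**Corollary 5.** *Fix $s$ and $\mu<1$, with $\mu>\mu_c$ at some measurement density $n_0$. Then $\rho(\mu)$ is $O(n)$ as $n\to0$, positive at $n_0$, and zero for all sufficiently large $n$.*

## 4 Conclusion & Outlook

We have extended the IB theory of linear regression to inputs that must be paid for. The optimal fit keeps the form it has under fixed design, with the posterior covariance replaced by its conditional mean given a sketch. The cost of the sketch changes the frontier: above a critical relevance level, every algorithm must memorize of order $P^2$ nats.

Our frontier is exact on this scale for all $\mu<1$, but outside the range of Theorem 4 it is given by a variational formula. We have no closed form for $n\le1$ or just above $\mu_c$, and we have not optimized the exponent in Theorem 1. It would also be interesting to evaluate Eq (6) for anisotropic inputs with a known population covariance, where rotation invariance is lost.

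## A Information content of optimal algorithms

We prove Theorem 1. Write $\ell=\ln(1/\theta)$, so that $I(S;W)\le P\ell/2$. The vectors $g,g'$ are standard Gaussian and independent of everything else. The constant $K$ depends only on $\theta$ and may change from line to line.

### A.1 Lower bound

Condition on $V$ and work in an eigenbasis of $\bar C$, with eigenvalues $c_i$. The vector $W$ is still standard Gaussian, and $\mathbb E[MM^{\mathsf T}\mid V]=\mathbb E[WM^{\mathsf T}\mid V]=I_P-\bar C$.

For the algorithm in Eq (8), a coordinate $T_i$ with $c_i<1-a$ has variance $(1-a)(1-c_i)/(ac_i)$, and the best linear estimate of $W_i$ from $T_i$ has error variance $c_i/(1-a)$. The other coordinates are pure noise. Gaussians maximize entropy at given variance, so

$$I(S;T\mid V)\le\frac12\mathbb E\sum_{c_i<1-a}\ln\frac{(1-a)(1-c_i)}{ac_i},\qquad I(T;W\mid V)\ge\frac12\mathbb E\sum_{c_i<1-a}\ln\frac{1-a}{c_i}.$$

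Hence $I(T;W\mid V)-aI(S;T\mid V)\ge\frac12\mathbb E\operatorname{tr}f_a(\bar C)$.

### A.2 Refinement and interpolation

**Lemma A.** *Let $\Xi$ be $X$ or $S$, and let $V$ be drawn from a channel with input $\Xi$. Fix $\Lambda>0$ and an integer $j\ge1$. There is a variable $V'$ that contains $V$, is generated from $(\Xi,V)$ with fresh randomness, and satisfies $I(\Xi;V')\le I(\Xi;V)+j\Lambda$, such that for every random variable $U$,*

$$I(\Xi;U\mid V')\le\Lambda\quad\Longrightarrow\quad\mathbb E\big\|\mathbb E[C\mid U,V']-\mathbb E[C\mid V']\big\|_F^2\le P/j. \tag{17}$$

*Proof.* Start from $V'=V$. If some $U$ violates Eq (17), draw a copy from its conditional law given $(\Xi,V')$ and append it to $V'$. This raises $I(\Xi;V')$ by at most $\Lambda$. By orthogonality of conditional expectations, it raises $\mathbb E\|\mathbb E[C\mid V']\|_F^2$ by more than $P/j$. The last quantity lies in $[0,P]$, so the process stops in fewer than $j$ steps. ∎

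**Lemma B.** *Let $R$ be a random variable, $A$ a random vector with $\mathbb E\|A\|^2<\infty$, and $\Gamma_0,\Gamma_1$ random symmetric matrices with spectra in $[2\eta,2]$, where $\eta>0$. Put*

$$\Gamma_t=(1-t)\Gamma_0+t\Gamma_1,\qquad Z_t=A+\Gamma_t^{1/2}g,\qquad U_t=A+(\Gamma_t-\eta I_P)^{1/2}g.$$

*Suppose that $\Delta_t=\mathbb E[\Gamma_1-\Gamma_0\mid U_t,R]$ satisfies $\mathbb E\|\Delta_t\|_F^2\le P/j$ for all $t\in[0,1]$. Then*

$$|h(Z_1\mid R)-h(Z_0\mid R)|\le\frac{P}{2\eta\sqrt j}.$$

*Proof.* Condition on $R$ and let $p_t$ be the density of $Z_t$. We may realize $Z_t$ as $U_t+\sqrt\eta\,g'$ without changing its joint law with $(A,\Gamma_0,\Gamma_1)$.

We first check regularity. We have $p_t\le(2\pi\eta)^{-P/2}$, and Jensen's inequality gives $|\ln p_t(z)|=O(1+\|z\|^2)$ uniformly in $t$. It also gives

$$\mathbb E\big[\|z-U_t\|^2\mid Z_t=z\big]\le2\eta\ln\big[(2\pi\eta)^{-P/2}/p_t(z)\big],$$

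so the gradient and Hessian of $\ln p_t$ grow at most quadratically. Finally, $|\partial_tp_t|$ is bounded by a constant multiple of the density of $A+2g$. These bounds justify the differentiation and integrations by parts below.

Each Gaussian component $\varphi$ of $p_t$ obeys $\partial_t\varphi=\frac12\operatorname{tr}[(\Gamma_1-\Gamma_0)\nabla^2\varphi]$. Therefore

$$\begin{aligned}\frac{d}{dt}h(Z_t)&=-\tfrac12\,\mathbb E\operatorname{tr}\big[(\Gamma_1-\Gamma_0)\nabla^2\ln p_t(U_t+\sqrt\eta\,g')\big]\\&=-\tfrac12\,\mathbb E\operatorname{tr}\big[\Delta_t\nabla^2\ln p_t(U_t+\sqrt\eta\,g')\big]\\&=-\tfrac1{2\sqrt\eta}\,\mathbb E\big[g'^{\mathsf T}\Delta_t\nabla\ln p_t(Z_t)\big].\end{aligned}$$

The second line uses the independence of $g'$, and the third is Gaussian integration by parts in $g'$. The score equals $-\mathbb E[g'\mid Z_t]/\sqrt\eta$, so its second moment is at most $P/\eta$. Also $\mathbb E\|\Delta_tg'\|^2=\mathbb E\|\Delta_t\|_F^2$. Integrating over $t$, averaging over $R$ and applying the Cauchy-Schwarz inequality proves the lemma. ∎

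In each application below, $\mathbb E\|U_t\|^2\le P$, and $A,\Gamma_0,\Gamma_1$ are functions of $(S,R)$. Given $(S,R)$, the vector $U_t$ is then Gaussian with covariance at least $\eta I_P$. Hence

$$I(S;U_t\mid R)\le h(U_t)-h(U_t\mid S,R)\le\tfrac P2\ln(1/\eta). \tag{18}$$

### A.3 Upper bound for small $a$

Let $b>0$. Since $a\ge b$, we have $\mathcal L(a,b)\le\mathcal L(b,b)=\sup_T\{I(T;W)-bI(S;T)\}$. Fix $T$, and refine it to $V'$ by Lemma A with $\Xi=S$ and $\Lambda=\frac P2\ln(2/\theta)$. Write $\bar C=\mathbb E[C\mid V']$.

Apply Lemma B with $R=V'$, $A=M$, $\Gamma_1=C$, $\Gamma_0=\bar C$ and $\eta=\theta/2$. Its hypothesis follows from Eqs (17-18). Since $(Z_1,V')$ has the law of $(W,V')$,

$$h(W\mid V')\ge h(Z_0\mid S,V')-\frac P{\theta\sqrt j}=\frac12\mathbb E\ln\det(2\pi e\bar C)-\frac P{\theta\sqrt j}.$$

Thus $I(T;W)\le\frac12\mathbb E\operatorname{tr}f_0(\bar C)+P/(\theta\sqrt j)$. A sketch drawn from the conditional law of $V'$ given $X$ gives the same law of $\bar C$, and its information about $X$ is at most $I(S;T)+j\Lambda$. Taking $j=\lceil b^{-2/3}\rceil$ yields $\mathcal L(b,b)\le\mathcal G(0,b)+Kb^{1/3}P$.

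For $a\le\frac12$ and $c\in[\theta,1]$, Eq (5) gives

$$0\le f_0(c)-f_a(c)\le a\ell+H(a), \tag{19}$$

where $H$ is the binary entropy. For $c\ge1-a$ this uses $-\ln(1-a)\le H(a)$. Consequently,

$$\mathcal L(a,b)\le\mathcal G(a,b)+KP\big[b^{1/3}+a\ln(1/a)\big]\qquad(a\le\tfrac12). \tag{20}$$

### A.4 Upper bound for larger $a$

Fix $(V,T)$. We may assume $I(S;T\mid V)\le P\ell/(2a)$, since otherwise the objective is negative, while $\mathcal G\ge0$. Put $\xi=\frac12\theta j^{-1/4}$, and refine $V$ by Lemma A with

$$\Xi=X,\qquad\Lambda=\frac P2\Big(\frac\ell a+\ln\frac2\xi\Big).$$

The refinement $V'$ is independent of $W$, and it is independent of $T$ given $(S,V)$. Hence $I(T;W\mid V)\le I(T;W\mid V')$ and $I(S;T\mid V)\ge I(S;T\mid V')$. Define

$$\bar C=\mathbb E[C\mid V'],\qquad M'=M+\sqrt\xi\,g',\qquad\tilde W=M'+(\bar C-\xi I_P)^{1/2}g.$$

We use Lemma B twice. First take $R=(T,V')$, $A=M$, $\Gamma_1=C$, $\Gamma_0=\bar C$ and $\eta=\theta/2$. By Eq (18),

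$$I(X;T,U_t\mid V')\le I(S;T\mid V')+I(S;U_t\mid T,V')\le\Lambda,$$

so Eq (17) applies to $U=(T,U_t)$. We obtain

$$h(W\mid T,V')\ge h(\tilde W\mid T,V')-\frac P{\theta\sqrt j}. \tag{21}$$

Next take $R=V'$, $A=0$, $\Gamma_1=(1+\xi)I_P-C$, $\Gamma_0=(1+\xi)I_P-\bar C$ and $\eta=\xi/2$. Equations (17-18) again supply the hypothesis, and $(Z_1,V')$ has the law of $(M',V')$. Thus

$$h(M'\mid V')\ge\frac12\mathbb E\ln\det\big(2\pi e[(1+\xi)I_P-\bar C]\big)-\frac P{\xi\sqrt j}. \tag{22}$$

Now fix the value of $V'$ and use an eigenbasis of $\bar C$. Let $c_i'=c_i-\xi$, and define $v_i$ by $h(M_i'\mid M'_{<i},T)=\frac12\ln(2\pi ev_i)$. Since $M_i'$ has variance $1-c_i'$, we have $0<v_i\le1-c_i'$. The chain rule and the scalar entropy power inequality [18] give

$$h(\tilde W\mid T)\ge\sum_ih(\tilde W_i\mid M'_{<i},T)\ge\frac12\sum_i\ln\big[2\pi e(v_i+c_i')\big]. \tag{23}$$

The conditional form of that inequality follows from the convexity of $x\mapsto\ln(e^{2x}+\text{const})$.

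Data processing gives $I(S;T\mid V')\ge h(M'\mid V')-h(M'\mid T,V')$. Combining this with Eqs (21-23),

$$I(T;W\mid V')-aI(S;T\mid V')\le\frac12\mathbb E\sum_i\Big[-\ln(v_i+c_i')-a\ln\frac{1-c_i'}{v_i}\Big]+\frac P{\sqrt j}\Big(\frac1\theta+\frac1\xi\Big).$$

The bracket is largest at $v_i=\min\{ac_i'/(1-a),\,1-c_i'\}$, where it equals $f_a(c_i')\le f_a(c_i)+2\xi/\theta$. Paying $bj\Lambda$ for the refinement, we arrive at

$$\mathcal L(a,b)\le\mathcal G(a,b)+KP\big[j^{-1/4}+bj\,(a^{-1}+\ln j)\big]. \tag{24}$$

It remains to choose between the bounds.

- If $b=0$, let $j\to\infty$ in Eq (24).
- If $0<b\le1/16$ and $a\le b^{1/4}$, use Eq (20).
- If $0<b\le1/16$ and $a>b^{1/4}$, use Eq (24) with $j=\lceil b^{-3/5}\rceil$. The error is at most $Kb^{3/20}P$.
- If $b>1/16$, use $\mathcal L\le P\ell/2$.

In each case the error is at most $Kb^{1/7}P$. This proves Theorem 1. ∎

## B Information content in the high dimensional limit

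### B.1 Proof of Theorem 2

*Typical spectra*—Choose $\varepsilon_P\to0$ so that the following event $E$ has probability tending to one: $C\succeq\theta I_P$, and the spectral distribution of $C$ is within Wasserstein-1 distance $\varepsilon_P$ of $\nu$. With $p=\Pr(E^c)$, Jensen's inequality gives

$$\mathbb E\big[1_{E^c}\ln\det C^{-1}\big]\le Pp\ln\Big(1+\frac{\mathbb E\operatorname{tr}\Psi}{P\lambda^*p}\Big)=o(P).$$

This also shows that $I(S;W)/P\to\iota$.

Let $\mathcal L_E$ be the value of Eq (4) for the design conditioned on $E$. Conditioning on $1_E$ cannot decrease the first information in Eq (4) or increase the other two, so $\mathcal L\le(1-p)\mathcal L_E+o(P)$. Returning a null symbol outside $E$ gives $\mathcal L\ge(1-p)\mathcal L_E-b\ln2$. We may therefore condition on $E$, which preserves rotation invariance. By Theorem 1 and Eq (19), it suffices to prove $\mathcal G(a,b)/P\to L(a,\kappa)$ for $0\le a<1$ and $b=1/(\kappa P)$. Write $f=f_a$.

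*Upper bound*—Fix a value $v$ of the sketch and put $D=\bar C(v)$. The Gibbs variational inequality and rotation invariance give

$$\tfrac12\mathbb E[\operatorname{tr}f'(D)C\mid V=v]-b\,\mathrm{KL}(P_{X|v}\|P_X)\le b\ln\mathbb E\,\Omega(\kappa f'(D),C).$$

The first term equals $\frac12\operatorname{tr}Df'(D)$. Averaging over $v$ yields

$$\mathcal G\le\sup_{\theta I_P\preceq D\preceq I_P}\Big\{\tfrac12\operatorname{tr}[f(D)-Df'(D)]+b\ln\mathbb E\,\Omega(\kappa f'(D),C)\Big\}. \tag{25}$$

*Lower bound*—Fix any positive definite $D$. Given $X$, draw an orthogonal matrix $V$ with density

$$\exp\Big(\frac{\kappa P}2\operatorname{tr}f'(D)V^{\mathsf T}CV\Big)\Big/\Omega(\kappa f'(D),C)$$

with respect to Haar measure. Mutual information is at most the mean divergence from any fixed reference law, so

$$bI(X;V)\le\tfrac12\mathbb E\operatorname{tr}f'(D)V^{\mathsf T}CV-b\,\mathbb E\ln\Omega(\kappa f'(D),C).$$

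Convexity of $\operatorname{tr}f$ gives $\operatorname{tr}f(\bar C)\ge\operatorname{tr}[f(D)+f'(D)(V^{\mathsf T}\bar CV-D)]$. Taking expectations and subtracting,

$$\mathcal G\ge\tfrac12\operatorname{tr}[f(D)-Df'(D)]+b\,\mathbb E\ln\Omega(\kappa f'(D),C). \tag{26}$$

*Limit*—In terms of ordered eigenvalues,

$$|\ln\Omega(A,C)-\ln\Omega(A,C')|\le\tfrac P2\|A\|_{\rm op}\sum\nolimits_i|c_i-c_i'|. \tag{27}$$

So $\ln\Omega$ varies by $o(P^2)$ on $E$, uniformly over $D$ with spectrum in a fixed compact subset of $(0,\infty)$. By Eqs (10) and (26), $\liminf\mathcal G/P$ is at least the functional in Eq (11) at every $\pi$. Conversely, take a subsequence realizing $\limsup\mathcal G/P$, and a further one along which the spectra of maximizers in Eq (25) converge. Then $\limsup\mathcal G/P$ is at most the functional at some $\pi$ on $[\theta,1]$. This proves Eq (12) and attainment.

*Large $\kappa$*—Jensen's inequality gives $L(a,\kappa)\le\frac12\int f\,d\nu$. For $0<\varepsilon<1$, the Frobenius ball of radius $\sqrt P$ has an $\varepsilon\sqrt P$-net with at most $(3/\varepsilon)^{P^2}$ points. Let $V$ be the net point nearest to $C$. Then $\|C-\bar C\|_F\le2\varepsilon\sqrt P$. Since $|f'|\le1/\theta$ on $[\theta,1]$,

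$$L(a,\kappa)\ge\tfrac12\textstyle\int f\,d\nu-\varepsilon/\theta-\kappa^{-1}\ln(3/\varepsilon).$$

Let $\kappa\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 3

*Duality*—Since $I(S;T)=I(S;T\mid W)+O(P)$, we may work with

$$r_P(x)=P^{-2}\inf\{I(S;T):I(T;W)\ge xP\}$$

at $x_P=\mu I(S;W)/P\to\mu\iota$. This function is nondecreasing. It is convex because we can choose between two algorithms with an independent coin that is included in the output. For $\kappa\ge0$ its convex conjugate is

$$r_P^*(\kappa)=\sup_T\{\kappa I(T;W)/P-I(S;T)/P^2\}.$$

These functions are uniformly Lipschitz and vanish at zero. By Theorem 2 they converge to $\kappa L(0,\kappa)$, and the convergence is uniform on bounded intervals.

Choose $\kappa_*$ with $L(0,\kappa_*)>\mu\iota$. For large $P$, it follows that $r_P$ is finite near $x_P$, and that $\kappa x_P-r_P^*(\kappa)<0$ for $\kappa\ge\kappa_*$. Convex duality gives $r_P(x_P)=\max_{0\le\kappa\le\kappa_*}[\kappa x_P-r_P^*(\kappa)]$, and Eq (13) follows.

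*Threshold*—Taking $\pi$ to be the point mass at $\bar c$ in Eq (11) shows that $L(0,\kappa)\ge-\frac12\ln\bar c=\mu_c\iota$. Hence $\rho(\mu)=0$ for $\mu\le\mu_c$.

For the other direction we use concentration on $SO(P)$ [21, Sec 4.4]: a function $\phi$ with Lipschitz constant $\Lambda$ in the Frobenius norm satisfies $\ln\mathbb E\,e^{t(\phi-\mathbb E\phi)}\le2t^2\Lambda^2/(P-2)$. The integral $\Omega$ is the same over $O(P)$ and $SO(P)$. The function $\phi(O)=-\operatorname{tr}D^{-1}O^{\mathsf T}CO$ changes only by a constant if we shift $D^{-1}$ by $I_P/\bar c$ and $C$ by $I_P/2$. We can therefore take $\Lambda=\|D^{-1}-I_P/\bar c\|_F$. With $t=\kappa P/2$, Eq (11) gives

$$L(0,\kappa)\le\frac12\max_{\theta\le x\le1}\Big[1-\ln x-\frac{\bar c}x+\kappa\Big(\frac1x-\frac1{\bar c}\Big)^2\Big].$$

For $y=\bar c/x\le\bar c/\theta$, Taylor's theorem gives $y-1-\ln y\ge\theta^2(y-1)^2/(2\bar c^2)$. The bracket is thus at most $-\ln\bar c$ when $\kappa=\theta^2/2$. Inserting this value of $\kappa$ in Eq (13) completes the proof. ∎

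## C Marchenko-Pastur law

For a law $\alpha$ with bounded density and compact support in $(0,\infty)$, put

$$\Sigma(\alpha)=\iint\ln|x-y|\,d\alpha(x)\,d\alpha(y),\qquad\chi(\alpha)=\Sigma(\alpha)-\int\ln x\,d\alpha(x).$$

The classical logarithmic integrals of the Marchenko-Pastur law [17, 22] read $\int\ln x\,dF_\kappa=-\delta_\kappa$ and $\chi(F_\kappa)=\chi_\kappa$ for $\kappa>1$. For $n>1$ the law $\nu$ has a bounded density, and the substitution $c=\lambda^*/(\lambda^*+\psi)$ gives

$$\chi(\nu)=\chi_n+\int dF_n(\psi)\ln\frac\psi{\psi+\lambda^*}. \tag{28}$$

Let $G$ be a $P\times m$ standard Gaussian matrix with $m=\lfloor\kappa P\rfloor$ and $\kappa>1$. Let $D$ have its spectrum in a fixed compact subset of $(0,\infty)$, with limiting distribution $\pi$. By the general Marchenko-Pastur theorem [17], the spectral distribution of $D^{1/2}GG^{\mathsf T}D^{1/2}/m$ converges to a compactly supported law $\pi\boxtimes F_\kappa$. In terms of $\mathcal M_\alpha(y)=\int\frac{xy}{1-xy}\,d\alpha(x)$, this law is determined by

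$$\mathcal M_\pi^{-1}(u)=(1+u/\kappa)\,\mathcal M_{\pi\boxtimes F_\kappa}^{-1}(u)\qquad\text{for } u \text{ near }0. \tag{29}$$

### C.1 Entropy bound

**Lemma C.** *For $n>1$ and $\kappa>1$,*

$$L(0,\kappa)\le\iota-\frac{\delta_\kappa}2-\frac{\chi(\nu)-\chi_\kappa}{2\kappa}. \tag{30}$$

*Equality holds if $\nu=\pi\boxtimes F_\kappa$ for some $\pi$ with compact support in $(0,\infty)$.*

*Proof.* The eigenvalues of $D^{1/2}GG^{\mathsf T}D^{1/2}/m$ have the joint density [23]

$$\frac1{\mathcal Z_P}\prod_{i<j}|c_i-c_j|\ \prod_ic_i^{(m-P-1)/2}\ (\det D)^{-m/2}\ \Omega\big(-\tfrac mPD^{-1},\operatorname{diag}c\big), \tag{31}$$

where $\mathcal Z_P$ does not depend on $D$.

Let $\alpha$ be $\nu$ or $F_\kappa$. Choose a compact interval $J\subset(0,\infty)$ that contains the support of $\alpha$ and, with probability tending to one, all the $c_i$. This is possible because the extreme eigenvalues of $GG^{\mathsf T}/m$ converge to $(1\pm\kappa^{-1/2})^2$ [17]. Let $\mathcal A_\varepsilon\subset J^P$ consist of the points whose empirical distribution is within Wasserstein-1 distance $\varepsilon$ of $\alpha$.

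As $P\to\infty$ and then $\varepsilon\to0$, we have the standard volume estimate

$$P^{-2}\ln\int_{\mathcal A_\varepsilon}\prod_{i<j}|c_i-c_j|\,dc=\tfrac12\Sigma(\alpha)+o(1).$$

For its upper bound, truncate the logarithm from below to make it continuous, and remove the truncation last. For its lower bound, apply Jensen's inequality under $\alpha^{\otimes P}$ conditioned on $\mathcal A_\varepsilon$. This law has density at most $e^{O(P)}$, the conditioning event has probability tending to one, and $\ln|x-y|$ is $\alpha^{\otimes2}$-integrable.

Let $\Phi(\pi,\alpha)$ denote the functional in Eq (11) at $a=0$, with $\alpha$ in place of $\nu$. Equations (10) and (27) control the remaining factors of Eq (31) on $\mathcal A_\varepsilon$. In the same limit,

$$P^{-2}\ln\big[\mathcal Z_P\Pr(\mathcal A_\varepsilon)\big]=\frac{\chi(\alpha)}2+\frac\kappa2\int\ln c\,d\alpha+\kappa\,\Phi(\pi,\alpha)-\frac\kappa2+o(1).$$

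First take $D=I_P$ and $\alpha=F_\kappa$. Then $\Phi=0$ and $\Pr(\mathcal A_\varepsilon)\to1$, so $P^{-2}\ln\mathcal Z_P\to(\chi_\kappa-\kappa\delta_\kappa-\kappa)/2$. Next take any $\pi$ and $\alpha=\nu$. Since $\Pr(\mathcal A_\varepsilon)\le1$, the functional $\Phi(\pi,\nu)$ is at most the right side of Eq (30). If $\nu=\pi\boxtimes F_\kappa$, the probability tends to one and equality holds. ∎

### C.2 Population spectrum

**Lemma D.** *If $n>1$ and $\kappa>\kappa_1$, then $\nu=\pi\boxtimes F_\kappa$ for a probability measure $\pi$ with compact support in $(0,\infty)$.*

*Proof.* The lower sign in Eq (16) shows that $\kappa>1$. The transform $w=\int(x-n\psi)^{-1}dF_n(\psi)$ satisfies $x=1/w+n/(1-w)$. To the left of the support, its branch is parametrized by $x=n+1-nq-1/q$ and $w=-q/(1-q)$, with $0<q<n^{-1/2}$. Since $1/c=1+n\psi/s$, this gives $\mathcal M_\nu(y(q))=u(q)$, where

$$u(q)=nq-1+\frac{sq}{1-q},\qquad y(q)=1+\frac{n+1-nq-1/q}s=\frac{1-q}{sq}\,u(q).$$

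The function $u$ has positive derivative on $(0,1)$, and it has a zero $q_0\in(0,1/n)$. Define $B(q)=y(q)\,[1+u(q)/\kappa]$. By Eq (29), it suffices to find $\pi$ with $\mathcal M_\pi(B(q))=u(q)$ for $q$ near $q_0$.

Expanding the product,

$$\kappa sB(q)=\text{const}-\frac{\kappa-1}q-n(\kappa-n-2-2s)\,q-n^2q^2+\frac{s^2q}{1-q}.$$

For complex $q$ we therefore have $\kappa s\operatorname{Im}B(q)=\Theta(q)\operatorname{Im}q$, with

$$\Theta(q)=\frac{\kappa-1}{|q|^2}-n(\kappa-n-2-2s)-2n^2\operatorname{Re}q+\frac{s^2}{|1-q|^2}.$$

Equation (16) says that $\Theta(r)<0$ and $\Theta(-r)<0$ for some $r\in(n^{-1/2},1)$. On the circle $|q|=r$, the function $\Theta$ is convex in $\operatorname{Re}q$, so it is negative on the whole circle.

Consider the half disc $\mathcal H=\{|q|<r,\ \operatorname{Im}q>0\}$, indented by a small semicircle at the pole $q=0$. The map $B$ sends the real boundary segments and the outer arc into the closed lower half plane. It sends the indentation to a large, nearly semicircular, counterclockwise arc through the upper half plane. By the argument principle, each $z$ with $\operatorname{Im}z>0$ has exactly one preimage $q(z)\in\mathcal H$, and this preimage is simple. Thus $q(z)$ is holomorphic. By uniqueness, it agrees for large $z$ with the local inverse of $B$ at its pole.

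Now $\operatorname{Im}u(q)=(n+s/|1-q|^2)\operatorname{Im}q$. Hence $1+u(q(z))$ maps the upper half plane into itself. It is holomorphic at infinity, vanishes there, and is real for large real $z$. The Nevanlinna representation gives

$$1+u(q(z))=\int\frac{\zeta(dt)}{t-z}$$

for a finite positive measure $\zeta$ of compact support.

For real $0<q\le1/n$, we have $\kappa sB'(q)=\Theta(q)\ge\kappa n(n-1)+2ns>0$. So $B$ maps $(0,q_0]$ increasingly onto $(-\infty,0]$, and its local inverses there agree with $q(z)$ by uniqueness. It follows that $q(z)$ extends holomorphically, with real values, across $(-\infty,0]$, and that $q(0)=q_0$. Therefore $\zeta$ has compact support in $(0,\infty)$, and $\int\zeta(dt)/t=1+u(q_0)=1$.

Let $\pi$ be the image of the probability measure $\zeta(dt)/t$ under $t\mapsto1/t$. Then

$$\mathcal M_\pi(z)=\int\Big(\frac1{t-z}-\frac1t\Big)\zeta(dt)=u(q(z)),$$

as required. ∎

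### C.3 Proof of Theorem 4

The hypothesis reads $\mu\iota=\iota-\delta_\kappa/2$. For $t>1$, Lemma C gives

$$t\,[\mu\iota-L(0,t)]\ge\tfrac12\big[t(\delta_t-\delta_\kappa)+\chi(\nu)-\chi_t\big]. \tag{32}$$

Setting $t=\kappa$ and using Eqs (13) and (28) proves Eq (15).

If $\kappa>\kappa_1$, Lemma D makes Eq (32) an equality for all $t$ near $\kappa$. From Eq (14), $d\chi_t/dt=1+t\ln(1-1/t)=t\,d\delta_t/dt$, so the right side is stationary at $t=\kappa$. The left side is concave on $(0,\infty)$, because $tL(0,t)$ is a limit of the convex functions $r_P^*$. Thus $t=\kappa$ attains the supremum in Eq (13). ∎

### C.4 Proof of Corollary 5

Positivity at $n_0$ is part of Theorem 3. For $n>1$, the spectral edges give

$$\mu_c\ge\frac{\ln[1+(\sqrt n-1)^2/s]}{\ln[1+(\sqrt n+1)^2/s]}.$$

The right side tends to one as $n\to\infty$, so $\rho(\mu)=0$ for large $n$.

For $n\le1$ we may take $\theta=s/(s+5)$. Condition on the event $E$ of Appendix B, and use the sketch $V=X+\sqrt t\,G$, with $G$ an independent $P\times N$ standard Gaussian matrix. The maximum entropy bound gives $I(X;V)\le\frac12NP[\ln(1+1/t)+o(1)]$.

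We have $C=(I_P+AA^{\mathsf T})^{-1}$ with $A=X/\sqrt{Ps}$. This map of $A$ is 1-Lipschitz in the Frobenius norm, because $\|C\|_{\rm op}\le1$ and $\|CA\|_{\rm op}\le\frac12$. Comparing $\bar C$ with the estimate obtained by substituting $V$ for $X$ gives $\mathbb E\|C-\bar C\|_F^2\le tN/s$. A second order expansion of $\ln\det$ about $\bar C$ then gives $\mathbb E[\ln\det\bar C-\ln\det C]\le tN/(2\theta^2s)$. Hence

$$L(0,\kappa)\ge\iota-\frac{tn}{4\theta^2s}-\frac n{2\kappa}\ln\Big(1+\frac1t\Big).$$

Also $2\iota\ge\int(1-c)\,d\nu\ge\theta\int(1/c-1)\,d\nu=\theta n/s$. With $t=2\theta^3(1-\mu)$, the term $tn/(4\theta^2s)$ is therefore at most $(1-\mu)\iota$. Equation (13) gives $\rho(\mu)\le\frac n2\ln(1+1/t)$, and $t$ does not depend on $n$. ∎
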